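# Patch-Level Privacy Amplification Beyond the Inclusion Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Random cropping amplifies patch-level differential privacy by the probability that a crop meets the private patch. Durmaz et al. (2026) proved this bound and showed that it is tight for DP-SGD with arbitrary models. We go below it, with the same crops, batches, clipping norm and noise, and still without assumptions on the model. We hide $k$ small cells of each crop in all possible ways and train on a data-dependent convex combination of the resulting gradients. Suitable weights divide the influence of every patch by $1+\sqrt{k}$, in any dimension, and give a strictly smaller privacy profile at every $\varepsilon$. This constant is optimal for $k=1$, and for every $k$ as the number of cells grows. Our accounting rests on an overlap-aware amplification theorem that contains the earlier bound and is exact for Gaussian noise. We also determine the cost of amplification: with $K$ gradient evaluations on views that show a fraction $p$ of the image, the best high-noise amplification factor has order $p/\sqrt{\log 2K}$.

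## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) requires that a small change to a dataset be hard to detect from the output of an algorithm. Deep networks usually obtain this guarantee from DP-SGD (Abadi et al., 2016), which adds Gaussian noise to the clipped gradients of a random minibatch.

In images, the content to be protected often occupies a small patch. Durmaz et al. (2026) observed that a random crop may miss this patch. Their main theorem replaces the minibatch sampling rate $\gamma$ by $\gamma_{\mathrm{eff}}=\gamma\gamma_{\mathrm{crop}}$, where $\gamma_{\mathrm{crop}}$ is the largest probability that a crop meets a patch.

This analysis charges the full sensitivity for any overlap, and it gains nothing once crops are large. Its authors leave overlap-aware accounting open and suggest that it could be obtained from additional knowledge of the model. Since their bound is attained by a worst-case model, an improvement for arbitrary models must change how a crop is turned into a gradient.

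We show that choosing the weights of an average is enough. Averaging gradients over augmentations is common in private training (De et al., 2022). A plain average over slightly occluded copies of a crop helps little, because most copies still show the patch. Weights computed from the gradients can exploit the few copies that hide it, without knowing which ones they are. Specifically, we:

- prove an overlap-aware amplification bound for arbitrary mechanisms, which is exact for Gaussian noise (Theorem 1 and Corollary 1),
- construct weights that divide the patch sensitivity of every model by $1+\sqrt k$, and prove a matching lower bound (Theorem 2),
- deduce our main result, a privacy profile strictly below that of Durmaz et al. for every model, even when $\gamma_{\mathrm{crop}}=1$ (Theorem 3),
- characterize the trade-off between amplification and gradient evaluations up to an absolute constant (Theorem 4).

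The price is computation. In the Cityscapes configuration of Durmaz et al., halving the patch sensitivity takes 16 gradients per crop, each computed on more than 92% of the crop.

## 2 Related Work

**Amplification by Subsampling.** Tight one-step bounds for sampling without replacement appear in Balle et al. (2018), Dong et al. (2022) and Zhu et al. (2022). Theorem 1 uses the coupling behind these results. Schuchardt et al. (2024) derive mechanism-specific bounds from distances between coupled batches. Schuchardt et al. (2025) and Durmaz et al. (2026) add sampling within a record. Tight composition under substitution is more delicate (Lebeda et al., 2025), and Birrell et al. (2024) and Bok (2026) give improved Rényi accountants for it. Section 5.2 compares our bound with a lower bound that applies to all of these accountants.

**Private Evaluation of Black-Box Functions.** Sample-and-aggregate (Nissim et al., 2007), sensitivity preprocessing (Cummings and Durfee, 2020) and privacy wrappers (Linder et al., 2025) stabilize a function by evaluating it on subsets of its input. The closest work to ours is Steinke and Steinke (2026). For scalar functions, they use overlapping subsets of which only one needs to avoid the corrupted data, and they show that exponentially many evaluations can be necessary. We adopt this covering idea. Afzali et al. (2026) treat vector-valued functions and require the private output to lie in the convex hull of nearby values. We impose the hull condition before adding noise and find the optimal dimension-free Euclidean sensitivity.

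**Occlusion and Lipschitz Selection.** Our views are a form of Cutout (DeVries and Taylor, 2017), and overlapping masks that cover every patch location are used by Xiang et al. (2022) for certified robustness. Choosing the weights is a Lipschitz selection problem, for which Fefferman and Shvartsman (2018) give dimension-dependent criteria. Our proof borrows the duality with reversible Markov chains from Ball (1992). It also uses the forward–backward martingale decomposition of Lyons and Zheng, in the discrete form of Naor et al. (2006).

## 3 Background and Preliminaries

**Differential Privacy.** The hockey-stick divergence is $H_\alpha(P\|Q)=\sup_O\{P(O)-\alpha Q(O)\}$. The privacy profile $\delta(\alpha)$ of a mechanism is the supremum of this divergence over the outputs on neighboring inputs. The mechanism is $(\varepsilon,\delta(e^\varepsilon))$-DP. A pair $(P,Q)$ is *dominating* if $\delta(\alpha)\le H_\alpha(P\|Q)$ for all $\alpha\ge0$.

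**Power Bounds.** A function $F:[0,1]\to[0,1]$ with $F(t)\ge t$ is a *power bound* for $\mathcal M$ if $\mathcal M(Z)(O)\le F(\mathcal M(Z')(O))$ for all neighbors $Z,Z'$ and events $O$. A dominating pair gives the power bound $F(t)=\inf_{\beta\ge0}\{\beta t+H_\beta(P\|Q)\}$. By the Neyman–Pearson lemma, Gaussians with identity covariance and means at distance at most $\Delta$ have the power bound $\Phi(\Phi^{-1}(t)+\Delta)$.

**Patch-Level Privacy.** Datasets consist of $n$ images of size $H_I\times W_I$ with pixel values in $[0,255]^3$. Two datasets are neighbors if they differ only inside one $H_R\times W_R$ rectangle $R$ of one image. The sampler $S^{\mathrm{wo}}_m$ draws $m$ images without replacement, and $\gamma=m/n$. Then $S^{\mathrm{crop}}$ extracts an independent uniform $H_C\times W_C$ window from each, possibly after padding. The base mechanism $\mathcal M$ acts on the multiset of crops. From now on, $\delta$ denotes the patch-level profile of $\mathcal M\circ S^{\mathrm{crop}}\circ S^{\mathrm{wo}}_m$.

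**Proposition 1** (Durmaz et al., 2026, Theorem 2). *If $(P,Q)$ dominates $\mathcal M$ under substitution of one crop, then*

$$
\delta(\alpha)\le\begin{cases}H_\alpha\big((1-\gamma_{\mathrm{eff}})Q+\gamma_{\mathrm{eff}}P\,\|\,Q\big)&\alpha\ge1,\\ H_\alpha\big(P\,\|\,(1-\gamma_{\mathrm{eff}})P+\gamma_{\mathrm{eff}}Q\big)&0<\alpha<1.\end{cases}\tag{1}
$$

**DP-SGD.** Let $\mathbb B\subset\mathbb R^D$ be the centered Euclidean ball whose radius is the clipping norm $\kappa$. For a measurable map $h$ from crops to $\mathbb B$, put

$$
\mathcal M_h(Z)=\frac1m\Big(\sum_{z\in Z}h(z)+\mathcal N(0,\kappa^2\sigma^2I)\Big),\qquad \mu=\frac2\sigma .
$$

Standard DP-SGD takes $h$ to be the clipped gradient $g$. Every map into $\mathbb B$ is the gradient of a loss that is linear in the parameters, so an arbitrary model means an arbitrary measurable $g$.

## 4 Privacy Amplification via Reweighted Views

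We first measure how much of a crop a patch occupies and turn this measure into a privacy bound. We then show that every model can be made insensitive to small overlaps.

### 4.1 Cells and Overlap

**Definition 1.** Fix *cells* $B_1,\dots,B_N$, which are possibly overlapping sets of pixel positions that cover the crop window. The *overlap* of a crop with $R$ is the least number of cells that cover the part of $R$ inside the crop. The distance $d(z,z')$ between two crops is the least number of cells that cover the positions where they differ. For $j\ge1$, let

$$
w_j(R)=\gamma\cdot\Pr[\text{a random crop has overlap }j\text{ with }R],\qquad w_0(R)=1-\sum_{j\ge1}w_j(R).
$$

Thus $\max_R(1-w_0(R))=\gamma_{\mathrm{eff}}$. With single-pixel cells, the overlap is the visible area of the patch.

We call the cells *patch-covering* if the overlap is always at most one. To obtain such cells, partition the window into a grid of blocks and extend each block by $H_R-1$ rows and $W_R-1$ columns.

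### 4.2 Overlap-Aware Accounting

**Theorem 1.** *Let $F$ be a power bound for $\mathcal M$ under substitution of one crop. For $j\ge1$, let $F_j$ be a power bound under substitutions with $d(z,z')\le j$, and let $F_0(v)=v$. Then for all $\alpha>0$,*

$$
\delta(\alpha)\le\max_R\sup_{t\in[0,1]}\sum_{j\ge0}w_j(R)\,\sup\big\{u-\alpha v:\ u,v\in[t,F(t)],\ u\le F_j(v)\big\}.\tag{2}
$$

*The choice $F_j=F$ for all $j\ge1$ yields Proposition 1.*

*Proof.* See Appendix A.1.

Let $\eta_0=0$ and $\eta_j\in[0,1]$. We say that $h$ has *modulus* $(\eta_j)$ if $\|h(z)-h(z')\|\le2\kappa\eta_j$ whenever $d(z,z')\le j$. For example, a gradient that is Lipschitz in the input has $\eta_j=\min\{1,c\sqrt j\}$ for single-pixel cells and some constant $c$.

**Corollary 1.** *If $h$ has modulus $(\eta_j)$, then for the base mechanism $\mathcal M_h$,*

$$
\delta(\alpha)\le\max_R\sup_{t\in\mathbb R}\sum_{j\ge0}w_j(R)\max_{t\le s\le t+(1-\eta_j)\mu}\big[\Phi(s+\eta_j\mu)-\alpha\Phi(s)\big].\tag{3}
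$$

*Suppose that there is no padding, that $(\eta_j)$ is nondecreasing and subadditive, and that $\eta_j=1$ whenever $j$ cells can cover the window. Then for each $\alpha$, the supremum of $\delta(\alpha)$ over all such $h$ equals the right-hand side.*

*Proof.* See Appendix A.2.

### 4.3 Reweighting Occluded Views

An arbitrary model has only the trivial modulus. We now create a better one.

**Definition 2.** Let $1\le k<N$. For each $k$-element set $S\subset[N]$, the *view* $z^S$ is the crop $z$ with the cells in $S$ overwritten by a fixed blank value. A *rule* is a measurable map $A$ that sends each tuple $\mathbf g=(g_S)_S$ of vectors in $\mathbb B$ to a point of its convex hull. *Reweighted DP-SGD* uses

$$
h(z)=A\big((g(z^S))_S\big).
$$

Pixel-wise labels count as additional channels and are blanked too.

The hull condition prevents us from buying privacy by scaling gradients down. If all occluded gradients lie within distance $r$ of $g(z)$, then so does $h(z)$. If they all have inner product at least $c$ with some direction, then so does $h(z)$.

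**Definition 3.** Two tuples are *$j$-close* if there is a set $U\subseteq[N]$ with $|U|\le j$ such that they agree at every $S\supseteq U$. A rule has *sensitivity* $\eta$ if $\|A(\mathbf g)-A(\mathbf g')\|\le2\kappa\eta$ for all 1-close tuples.

For every model, crops with $d(z,z')\le j$ produce $j$-close tuples. The plain average achieves only sensitivity $1-k/N$, which tends to one as the cells shrink. The following geometric fact gives a bound that does not depend on $N$.

**Lemma 1.** *Assign a compact convex set $G_x\subseteq\mathbb B$ to each vertex $x$ of a finite graph. Suppose that these sets are nonempty and that $G_{x_0}\cap\dots\cap G_{x_k}\neq\emptyset$ for every walk $x_0,\dots,x_k$. Then there are points $a(x)\in G_x$ such that, for every edge $xy$,*

$$
\|a(x)-a(y)\|\le\frac{2\kappa}{1+\sqrt k}.
$$

*Proof.* See Appendix B.1.

**Theorem 2.**

*(a) For every $\eta>1/(1+\sqrt k)$ and every $D$, there is a rule with sensitivity $\eta$. The value $\eta=1/(1+\sqrt k)$ is attained if clipped gradients are restricted to a finite subset of $\mathbb B$, as in finite-precision arithmetic.*

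*(b) If $D\ge N$, no rule has sensitivity below*

$$
\eta_*=\frac1{1+\sqrt{k(N-1)/(N-k)}}\ \ge\ \frac{\sqrt{1-k/N}}{1+\sqrt k}.
$$

*Proof.* See Appendix B.2.

The rule in (a) solves a convex program over all possible tuples. Two explicit rules need only the tuple at hand. The first is the common descent direction of Désidéri (2012). The second combines a penalty for hidden cells, in the spirit of scalar Lipschitz extensions, with a quadratic regularization like that of Lasry and Lions (1986).

**Proposition 2.**

*(a) For $k=1$, the point of least norm in the convex hull is a rule with sensitivity $1/2$.*

*(b) For any $k$, let $G_V(\mathbf g)=\operatorname{conv}\{g_S:S\supseteq V\}$. Then*

$$
A(\mathbf g)=\arg\min_{a\in\mathbb R^D}\Big\{2\|a\|^2+\max_{|V|\le k}\Big[\operatorname{dist}\big(a,3G_V(\mathbf g)\big)^2-\frac{16\kappa^2|V|}{k+1}\Big]\Big\}\tag{4}
$$

*is a rule. It gives every model the modulus $\eta_j=\min\{1,\sqrt{2j/(k+1)}\}$.*

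*Proof.* See Appendix B.3.

### 4.4 Amplification for Arbitrary Models

For $\xi\in[0,1]$, define

$$
\nu_\xi=(1-\gamma_{\mathrm{eff}})\,\mathcal N(0,\sigma^2)+\gamma_{\mathrm{eff}}\,\mathcal N(2\xi,\sigma^2).
$$

**Theorem 3 (main result).** *Let the cells be patch-covering, let $1\le k<N$, and let $1/(1+\sqrt k)<\eta<1$. There is a rule such that, for every model, reweighted DP-SGD satisfies*

$$
\delta(\alpha)\le\begin{cases}H_\alpha(\nu_1\,\|\,\nu_{1-\eta})&\alpha\ge1,\\ H_\alpha(\nu_{1-\eta}\,\|\,\nu_1)&0<\alpha<1.\end{cases}\tag{5}
$$

*For $k=1$, or in finite precision, one may take $\eta=1/(1+\sqrt k)$. Bound (1) for DP-SGD is the expression (5) with $\eta=1$, and (5) is strictly smaller for every $\alpha>0$.*

*Proof.* See Appendix A.3.

In particular, the total variation bound falls from $\gamma_{\mathrm{eff}}(2\Phi(1/\sigma)-1)$ to

$$
\delta(1)\le\gamma_{\mathrm{eff}}\big(2\Phi(\eta/\sigma)-1\big).\tag{6}
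$$

Proposition 1 cannot detect this gain, because the reweighted gradient still has sensitivity $2\kappa$ under substitution of a whole crop.

**Tightness.** Take whole-image crops, disjoint cells, single-pixel patches and $D\ge N$. Any two 1-close tuples then arise from some model and two images that differ in one pixel. Fill the rest of the dataset with copies of one of these images. By Theorem 2(b), every rule has worst-case $\delta(1)\ge\gamma_{\mathrm{eff}}(2\Phi(\eta_*/\sigma)-1)$. Hence no constant smaller than $1/(1+\sqrt k)$ works in Theorem 3 for all $N$.

**Generalization to Unknown and Multiple Patches.** Rule (4) does not refer to a patch size, and Theorem 1 does not use the shape of $R$. One training run therefore satisfies (3) for all sizes, shapes and unions of patches at once, each with its own overlap distribution.

## 5 Analytical Evaluation

### 5.1 Two Configurations

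On Cityscapes, Durmaz et al. use $505\times505$ crops and $10\times10$ patches. A $4\times4$ grid gives patch-covering cells of side at most 136, each hiding at most 7.3% of the crop. For $k=1$, averaging the 16 views gives $\eta=15/16$. The least-norm rule gives $\eta=1/2$ from the same gradients.

At the other extreme, let $\gamma_{\mathrm{eff}}=1$, so that (1) gives no amplification. Then (5) is the profile of a Gaussian mechanism with sensitivity $2\eta$. The noise can be multiplied by $\eta$ without changing the guarantee, for any number of steps.

### 5.2 Full Training Runs

Bounds (3) and (5) can be composed through dominating pairs, as is done for (1) (Zhu et al., 2022). For a closed-form comparison we use Rényi divergences. Let $\bar\gamma=\max_R\sum_jw_j(R)\eta_j$. In the setting of Theorem 3, $\bar\gamma=\eta\gamma_{\mathrm{eff}}$.

**Proposition 3.** *Consider $T$ adaptive steps whose gradient maps have modulus $(\eta_j)$. For every integer $\lambda\ge2$, the order-$\lambda$ Rényi divergence between neighboring runs is at most*

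$$
\frac T{\lambda-1}\log\Big(1+\sum_{r=2}^\lambda\binom\lambda r(\bar\gamma\mu)^rM_r\Big),\qquad M_r=e^{r(r-1)\mu^2/2}\,\mathbb E\big|Y+(r-1)\mu\big|^r,
$$

*where $Y\sim\mathcal N(0,1)$.*

*Proof.* See Appendix A.4.

For fixed $\lambda$, this bound is $(1+O(1/\sigma))\,2T\lambda\bar\gamma^2/\sigma^2$. Under standard DP-SGD, the worst-case model of Durmaz et al. produces the pair $(\nu_1,\nu_0)$ at every step. With $J\sim\mathrm{Bin}(\lambda,\gamma_{\mathrm{eff}})$, the divergence of the resulting gradient sequence is

$$
\frac T{\lambda-1}\log\mathbb E\,e^{\mu^2J(J-1)/2}\ \ge\ \frac{2T\lambda\gamma_{\mathrm{eff}}^2}{\sigma^2},
$$

by Jensen's inequality. No accountant valid for all models can report less, including those of Birrell et al. (2024) and Bok (2026). At high noise, our bound is smaller by a factor approaching $(1+\sqrt k)^2$.

The gain is already present at moderate noise. For $\lambda=2$ and $k=1$, we compare $\frac14\mu^2(1+\mu^2)e^{\mu^2}$ with $e^{\mu^2}-1$. The ratio is about $0.79$ at $\sigma=2$ and $0.35$ at $\sigma=4$.

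### 5.3 Privacy–Compute Tradeoffs

Our construction uses exponentially many views in $k$. This cannot be avoided by changing the shape of the views or by giving the weights more information.

**Definition 4.** A *$(K,p)$-scheme* draws $K$ sets of pixel positions for each sampled image, independently of the data and the model. Each set contains at least a fraction $p$ of the image, and its view displays those pixels. The image contributes to the noisy sum a convex combination of the $K$ clipped gradients. The weights may be random and may depend on that image and on the model. The *rate* of the scheme is

$$
\rho=\liminf_{\sigma\to\infty}\ \sigma\sqrt{\pi/2}\ \sup_{\text{models}}\delta(1),
$$

where models of every dimension are allowed.

Random cropping has rate $\gamma_{\mathrm{eff}}$. If the weights ignore the data and the model, some pixel receives expected weight at least $p$, which forces $\rho\ge\gamma p$.

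**Theorem 4.** *Every $(K,p)$-scheme satisfies*

$$
\rho\ge\frac{\gamma p}{9\sqrt{\ln2K}}.
$$

*Conversely, take unpadded crops with $H_R\le H_C$ and $4kW_R\le W_C$. With $K=\binom{4k}k$ and $p=H_CW_C/(2H_IW_I)$, reweighted DP-SGD provides a $(K,p)$-scheme with*

$$
\rho\le\frac{30\,\gamma p}{\sqrt{\ln2K}}.
$$

*Proof.* See Appendix B.4.

## 6 Limitations and Future Work

First, reweighting changes the training update. Privacy holds for every model, but closeness to the unoccluded gradient depends on how well the views agree. We have not run training experiments and make no claim about accuracy.

Second, only small $k$ is affordable. For $k\ge2$, the rule attaining $1/(1+\sqrt k)$ is impractical, and rule (4) exceeds this value by a factor of at most two. Theorem 4 does not cover views chosen after inspecting earlier gradients.

Third, reducing sensitivity by $\eta$ acts like reducing the sampling rate by $\eta$ only at high noise. At low noise the improvement remains strict but can be small.

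Finally, the exact optimum for finite $N$ is open. The lower bound $\eta_*$ is attained by the least-norm rule for $k=1$ and by averaging for $k=N-1$. We do not know whether it is attained in between.

## 7 Conclusion

The inclusion probability limits patch-level amplification when gradients are combined with fixed weights. Data-dependent weights go below this limit for every model, and overlap-aware accounting converts the reduced sensitivity into a strictly better privacy profile. Hiding $k$ small cells is worth a factor $1+\sqrt k$, and $K$ gradient evaluations are worth a factor of order $\sqrt{\log 2K}$.

## A Proofs of the Privacy Bounds

### A.1 Proof of Theorem 1

Let $x,x'$ differ inside $R$ in image $n$. Generate the batch as follows. Fill $m-1$ slots with random crops of a uniform $(m-1)$-subset of the first $n-1$ images. For the last slot, choose image $n$ with probability $\gamma$, and otherwise a uniform unused image among the first $n-1$. Crop it at random. This produces the correct distribution, and we use the same choices for both datasets.

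Fix an event $O$ and condition on the first $m-1$ slots. For each of the finitely many choices $\omega$ of the last slot, let $u_\omega$ and $v_\omega$ be the probabilities of $O$ under $x$ and $x'$. Let $t$ be the smallest of all these numbers. Any two of the batches differ in at most one crop, so all the numbers lie in $[t,F(t)]$.

With probability $w_0(R)$, the last slot misses the patch and $u_\omega=v_\omega$. With probability $w_j(R)$, it holds a crop of image $n$ with overlap $j\ge1$, and $u_\omega\le F_j(v_\omega)$. Hence $\mathbb E_\omega[u_\omega-\alpha v_\omega]$ is at most the right-hand side of (2). Averaging over the first $m-1$ slots proves (2).

To recover Proposition 1, let $F_j=F$ be the power bound obtained from $(P,Q)$, so that $F(t)-\beta t\le H_\beta(P\|Q)$. Each inner supremum with $j\ge1$ equals $F(t)-\alpha t$, and the one with $j=0$ is no larger. We may therefore increase $1-w_0(R)$ to $q=\gamma_{\mathrm{eff}}$.

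For $\alpha\ge1$, put $\beta=1+(\alpha-1)/q$. The sum becomes

$$
(1-q)(1-\alpha)t+q(F(t)-\alpha t)=q(F(t)-\beta t)\le qH_\beta(P\|Q).
$$

For $\alpha<1$, put $c=1-\alpha(1-q)$ and $\beta=\alpha q/c$. The sum becomes

$$
(1-q)(1-\alpha)F(t)+q(F(t)-\alpha t)=c(F(t)-\beta t)\le cH_\beta(P\|Q).
$$

By the definition of $H_\alpha$, these are the two branches of (1). ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with the Gaussian power bounds for distances $\mu$ and $\eta_j\mu$. Write the interval in (2) as $[\Phi(t),\Phi(t+\mu)]$; the degenerate intervals are the limits $t\to\pm\infty$. For $v=\Phi(s)$, the best choice is $u=\Phi(\min\{s+\eta_j\mu,t+\mu\})$. Increasing $s$ past $t+(1-\eta_j)\mu$ only increases $v$. This proves (3).

For tightness, fix $R$ and $t$, and let $s_j$ attain the inner maxima. Choose $x$ with all pixel values distinct, across positions and images. Form $x'$ by writing new distinct values into $R$ in image $n$. Crops from different images or different origins then differ at every position.

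For each origin with overlap $j\ge1$, set $\psi=s_j+\eta_j\mu$ on the crop of $x_n$ and $\psi=s_j$ on the crop of $x_n'$. Set $\psi=s_0$ on all other crops of the two datasets. These values lie in $[t,t+\mu]$ and are 1-Lipschitz for the pseudometric $\mu\eta_{d(z,z')}$. Extend $\psi$ to all crops by McShane's formula

$$
z\mapsto\min_{z'}\{\psi(z')+\mu\eta_{d(z,z')}\},
$$

and truncate it to $[t,t+\mu]$. Then $h=\kappa(\sigma(\psi-t)-1)e_1$ maps into $\mathbb B$ and has modulus $(\eta_j)$.

The first output coordinate is an increasing affine function of $\sum_{z\in Z}\psi(z)+Y$, with $Y$ standard normal. Let $O$ be the event that this quantity is at least $(m-1)s_0$. Given the crop $z$ in the last slot, $O$ has probability $\Phi(\psi(z))$. Therefore

$$
\Pr_x[O]-\alpha\Pr_{x'}[O]=\sum_jw_j(R)\big[\Phi(s_j+\eta_j\mu)-\alpha\Phi(s_j)\big].
$$

Taking the supremum over $R$ and $t$ completes the proof. ∎

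### A.3 Proof of Theorem 3

Take the rule from Theorem 2(a) or Proposition 2(a). For every model, $h$ has a modulus with $\eta_1=\eta$. Since the cells are patch-covering, only $j=0$ and $j=1$ occur in (3).

Let $\alpha\ge1$ and $q=\gamma_{\mathrm{eff}}$. The inner maximum for $j=0$ is $(1-\alpha)\Phi(t)$. It is at most the one for $j=1$, so we may increase $w_1(R)$ to $q$. Let $s$ attain the latter maximum, and put $r=s-(1-\eta)\mu\le t$. The sum in (3) is at most

$$
(1-q)(1-\alpha)\Phi(r)+q\big[\Phi(r+\mu)-\alpha\Phi(r+(1-\eta)\mu)\big].
$$

This equals $\nu_1(O)-\alpha\nu_{1-\eta}(O)$ for $O=[-\sigma r,\infty)$, which proves the first branch.

For strictness, let $\varphi_a$ be the density of $\mathcal N(a,\sigma^2)$. The event that attains $H_\alpha(\nu_1\|\nu_{1-\eta})$ is

$$
\Big\{q>\alpha q\,\frac{\varphi_{2-2\eta}}{\varphi_2}+(\alpha-1)(1-q)\frac{\varphi_0}{\varphi_2}\Big\}.
$$

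The expression on the right decreases from $\infty$ to $0$, so this event is a half-line $(c,\infty)$ with $c$ finite. It has strictly smaller probability under $\nu_0$ than under $\nu_{1-\eta}$. Thus $H_\alpha(\nu_1\|\nu_{1-\eta})<H_\alpha(\nu_1\|\nu_0)$.

Both claims extend to $\alpha<1$ by symmetry of the neighboring relation and the identity $H_\alpha(P\|Q)=1-\alpha+\alpha H_{1/\alpha}(Q\|P)$. Finally, substituting $P=\mathcal N(2,\sigma^2)$ and $Q=\mathcal N(0,\sigma^2)$ into (1) gives (5) with $\eta=1$, after the reflection $y\mapsto2-y$ in the second branch. ∎

### A.4 Proof of Proposition 3

Rényi bounds of a fixed order add under adaptive composition (Mironov, 2017), so consider one step. The functional $\int P^\lambda Q^{1-\lambda}$ is jointly convex, so we may condition on the first $m-1$ slots as in Appendix A.1.

Let $\phi_a$ be the density of $\mathcal N(a,I)$. After rescaling, $P=\mathbb E_\omega\phi_{b_\omega}$ and $Q=\mathbb E_\omega\phi_{c_\omega}$. All means lie in a ball of diameter $\mu$, and $\mathbb E\|b_\omega-c_\omega\|\le\bar\gamma\mu$. The binomial theorem gives

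$$
\int P^\lambda Q^{1-\lambda}\le1+\sum_{r=2}^\lambda\binom\lambda r\int|P-Q|^rQ^{1-r}.
$$

By Jensen's inequality, $Q^{1-r}\le\mathbb E_\omega\phi_{c_\omega}^{1-r}$. Fix one of the means $c_\omega$ and translate it to the origin. Consider the norm $\|f\|_{(r)}=(\int|f|^r\phi_0^{1-r})^{1/r}$. For $\|a\|\le\mu$ and a unit vector $e$, completing the square shows that the derivative of $\phi_a$ with respect to $a$ in direction $e$ satisfies

$$
\|\partial_e\phi_a\|_{(r)}^r=e^{r(r-1)\|a\|^2/2}\,\mathbb E\big|Y+(r-1)\langle a,e\rangle\big|^r\le M_r.
$$

Integrate along each segment from $c_\omega$ to $b_\omega$ and apply Minkowski's inequality. This gives $\|P-Q\|_{(r)}\le\bar\gamma\mu M_r^{1/r}$, whichever mean was fixed. The claim follows. ∎

## B Proofs for Reweighting

### B.1 Proof of Lemma 1

Assume that the graph has an edge. For a symmetric probability distribution $\pi$ on ordered edges, define

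$$
\mathcal E_\pi(a)=\sum_{x,y}\pi(x,y)\|a(x)-a(y)\|^2 .
$$

This function is continuous, linear in $\pi$, and convex in $a$ on the compact convex set $\prod_xG_x$. Its maximum over $\pi$ is the largest squared edge length. By the minimax theorem, it suffices to show that $\min_a\mathcal E_\pi(a)\le4\kappa^2/(1+\sqrt k)^2$ for each $\pi$.

Fix $\pi$, and let $a$ be a minimizer with value $\mathcal E$. Let $X_0,\dots,X_k$ be the stationary reversible Markov chain with $(X_s,X_{s+1})\sim\pi$. On its state space, put

$$
\theta(x)=a(x)-\mathbb E[a(X_1)\mid X_0=x].
$$

The gradient of $\mathcal E_\pi$ with respect to $a(x)$ is $4\Pr[X_0=x]\,\theta(x)$. Optimality therefore gives

$$
\langle\theta(x),y\rangle\ge\langle\theta(x),a(x)\rangle\qquad\text{for all }y\in G_x.\tag{7}
$$

Write $a_s=a(X_s)$ and $\theta_s=\theta(X_s)$. By stationarity, $\mathbb E\langle\theta_s,a_s\rangle=\mathcal E/2$.

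For $0\le s<k$, define

$$
\xi_s=a_{s+1}-a_s+\theta_s,\qquad\zeta_s=a_s-a_{s+1}+\theta_{s+1}.
$$

The Markov property gives $\mathbb E[\xi_s\mid X_0,\dots,X_s]=0$. Reversibility gives $\mathbb E[\zeta_s\mid X_{s+1},\dots,X_k]=0$. Both variables have second moment $\mathcal E-\mathbb E\|\theta_0\|^2$. Each of the sums

$$
\Xi^+=\sqrt k\,\theta_0+\sum_{s<k}\xi_s,\qquad\Xi^-=\sqrt k\,\theta_k+\sum_{s<k}\zeta_s
$$

therefore has terms that are orthogonal in $L^2$, and $\mathbb E\|\Xi^\pm\|^2=k\mathcal E$. Moreover,

$$
\Xi^++\Xi^-=\sqrt k\,(\theta_0+\theta_k)+\sum_{s<k}(\theta_s+\theta_{s+1})
$$

is a combination of $\theta_0,\dots,\theta_k$ with nonnegative weights that sum to $2k+2\sqrt k$.

For each realization of the walk, choose a point $y\in G_{X_0}\cap\dots\cap G_{X_k}$. Applying (7) to every term, and then the Cauchy–Schwarz inequality, we obtain

$$
(k+\sqrt k)\,\mathcal E\le\mathbb E\langle\Xi^++\Xi^-,y\rangle\le2\kappa\sqrt{k\mathcal E}.
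$$

Hence $\sqrt{\mathcal E}\le2\kappa/(1+\sqrt k)$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Let $\Gamma\subset\mathbb B$ be finite. Take the graph whose vertices are the tuples with entries in $\Gamma$ and whose edges join distinct 1-close tuples. Assign to each tuple its convex hull.

Along a walk with $k$ edges, there are cells $i_1,\dots,i_k$ such that step $s$ preserves every entry with $S\ni i_s$. Some $k$-element set $S$ contains all these cells. Its entry is constant along the walk and so belongs to every hull. Lemma 1 gives a rule on these tuples with sensitivity $1/(1+\sqrt k)$.

For general tuples, let $\Gamma$ be a finite $\epsilon\kappa$-net of $\mathbb B$. Fix convex weights representing each output of the finite rule. Round every entry to its nearest net point, with a fixed tie-breaking order. Then apply the weights of the rounded tuple to the original entries. The result is measurable, lies in the original hull, and is within $\epsilon\kappa$ of the finite rule's output. Rounding preserves 1-closeness, so this rule has sensitivity $1/(1+\sqrt k)+\epsilon$.

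**Lower bound.** Let $A$ have sensitivity $\eta$. Define $\bar A(\mathbf g)=\mathbb E[O^{-1}A(O\mathbf g)]$, where $O$ is a Haar-random orthogonal matrix acting on every entry. Then $\bar A$ is a rule with sensitivity $\eta$, and it commutes with orthogonal maps.

Work in $\mathbb R^N\subseteq\mathbb R^D$. Let $e=\mathbf 1/\sqrt N$, and let $u_S$ be the unit vector in the direction of $\mathbf 1_S-(|S|/N)\mathbf 1$. Then $u_S\perp e$ and $\sum_iu_{\{i\}}=0$. For $|S|=k$ and $i\in S$,

$$
\langle u_S,u_{\{i\}}\rangle=\sqrt{\frac{N-k}{k(N-1)}}=\frac{\eta_*}{1-\eta_*}.
$$

Set

$$
g_S=\kappa\big(\sqrt{\eta_*}\,e+\sqrt{1-\eta_*}\,u_S\big),\qquad v_i=\sqrt{\eta_*}\,e-\sqrt{1-\eta_*}\,u_{\{i\}}.
$$

Each $v_i$ is a unit vector orthogonal to every $g_S$ with $S\ni i$. Reflection in $v_i^\perp$ thus sends $\mathbf g$ to a 1-close tuple. It moves $\bar A(\mathbf g)$ by $2|\langle\bar A(\mathbf g),v_i\rangle|$, so $\langle\bar A(\mathbf g),v_i\rangle\le\kappa\eta$. Averaging over $i$ gives

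$$
\kappa\eta\ge\sqrt{\eta_*}\,\langle\bar A(\mathbf g),e\rangle=\kappa\eta_*,
$$

where the equality holds because $\bar A(\mathbf g)$ lies in the hull. ∎

### B.3 Proof of Proposition 2

**Part (a).** The least-norm point $a$ depends continuously on the tuple and satisfies $\langle a,g_S-a\rangle\ge0$ for every $S$. Equivalently, $\|a-g_S/2\|\le\|g_S\|/2$. Two 1-close tuples share an entry, so their outputs lie in one ball of radius at most $\kappa/2$.

**Part (b).** Write $J_{\mathbf g}$ for the objective in (4), and put $\Lambda=16\kappa^2/(k+1)$. The objective is jointly continuous and equals $2\|a\|^2$ plus a nonnegative convex function of $a$. Its minimizer is therefore unique and continuous in $\mathbf g$.

Let $3y_V$ be the projection of the minimizer $a$ onto $3G_V(\mathbf g)$. The optimality condition for a maximum of differentiable convex functions gives convex weights $p_V$ with

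$$
0=4a+2\sum_Vp_V(a-3y_V).
$$

Hence $a=\sum_Vp_Vy_V$ lies in the hull, and $A$ is a rule.

Now let $\mathbf g,\mathbf g'$ agree at all $S\supseteq U$, where $|U|\le j$. Fix any $b\in\mathbb B$, and consider the bracket in (4) indexed by $V$, evaluated at $b$ for the tuple $\mathbf g$.

- If $|V\cup U|\le k$, then $G_V(\mathbf g)\supseteq G_{V\cup U}(\mathbf g)=G_{V\cup U}(\mathbf g')$. The bracket exceeds the one indexed by $V\cup U$ for $\mathbf g'$ by at most $\Lambda j$.
- Otherwise $|V|\ge k+1-j$. The distance is at most $4\kappa$, so the bracket is at most $16\kappa^2-\Lambda(k+1-j)=\Lambda j$. The bracket indexed by $\emptyset$ for $\mathbf g'$ is nonnegative.

By symmetry, $|J_{\mathbf g}-J_{\mathbf g'}|\le\Lambda j$ on $\mathbb B$. For the two minimizers $a,a'\in\mathbb B$, strong convexity gives

$$
4\|a-a'\|^2\le J_{\mathbf g}(a')-J_{\mathbf g}(a)+J_{\mathbf g'}(a)-J_{\mathbf g'}(a')\le2\Lambda j.
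$$

Thus $\|a-a'\|\le2\kappa\sqrt{2j/(k+1)}$. The bound $\|a-a'\|\le2\kappa$ is immediate. ∎

### B.4 Proof of Theorem 4

**Lower bound.** We use a hypercube argument in the style of Enflo (1969). Let $\ell=\lceil8\ln(2K)/p\rceil\le10\ln(2K)/p$. Draw $\ell$ pixel positions independently and uniformly, and let $u_i$ count the draws of position $i$. Write $u_V$ for the restriction of $u$ to the positions shown by a view $V$.

Since $u$ has nonnegative integer entries, $\|u_V\|_2^2\ge\|u_V\|_1$. The Chernoff bound gives

$$
\Pr\big[\|u_V\|_1<p\ell/2\big]\le e^{-p\ell/8}\le\frac1{2K}.
$$

By a union bound and averaging, we can fix $u$ such that

$$
\mathbb E\min_V\|u_V\|_2\ge\tfrac12\sqrt{p\ell/2},
$$

where the minimum runs over the scheme's $K$ random views.

For a sign vector $b$ on the support of $u$, let $x_b$ be an image with constant background whose pixel $i$ holds a value encoding $(i,b_i)$. Choose these values distinct from each other and from the background, blank and padding values. Define a model that, on a view $V$ of $x_b$, returns

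$$
\kappa\,\big(u_ib_i\mathbf 1\{i\in V\}\big)_i\big/\|u_V\|_2,
$$

or zero if $u_V=0$. This vector is determined by the content of the view. Its inner product with $(u_ib_i)_i$ is $\kappa\|u_V\|_2$.

Let $\bar h(b)$ be the expected contribution of $x_b$ when it is sampled. For uniform $b$, the hull condition gives

$$
\frac\kappa2\sqrt{p\ell/2}\le\sum_iu_i\,\mathbb E_b\big[b_i\bar h_i(b)\big]\le\frac\ell2\max_{b,i}\big|\bar h_i(b)-\bar h_i(b^{\oplus i})\big|,
$$

where $b^{\oplus i}$ is $b$ with sign $i$ flipped. Some single-pixel change therefore shifts one coordinate of $\bar h$ by at least

$$
\kappa\sqrt{\frac p{2\ell}}\ge\frac{2\kappa p}{9\sqrt{\ln2K}}.
$$

Place the two images in otherwise identical datasets, and let $\Sigma$ be that coordinate of the noiseless batch sum. Its expectation changes by $\gamma$ times the shift. The noisy coordinate is positive with probability

$$
\mathbb E\,\Phi\Big(\frac\Sigma{\kappa\sigma}\Big)=\frac12+\frac{\mathbb E\Sigma}{\kappa\sigma\sqrt{2\pi}}+O(m^3/\sigma^3).
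$$

Subtracting the two probabilities proves the lower bound.

**Upper bound.** Partition the crop into $N=4k$ vertical strips of width at most $\lceil W_C/(4k)\rceil$, and extend each by $W_R-1$ columns. These cells are patch-covering and have width at most $W_C/(2k)$. Every view therefore shows at least half of the crop, as required.

Of the $W_I-W_C+1$ horizontal origins, at most $W_C+W_R-1$ meet the columns of a given patch. The inequality $\min\{1,a/b\}\le(a+c)/(b+c)$ with $c=W_C-1$ bounds their proportion by $3W_C/W_I$. The same argument applies vertically, so $\gamma_{\mathrm{crop}}\le18p$.

Apply (6) with $\eta=1/\sqrt{k+1}>1/(1+\sqrt k)$. This gives $\rho\le18\gamma p/\sqrt{k+1}$. The claim follows from $2K\le16^{k+1}$ and $18\sqrt{\ln16}<30$. ∎
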